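\documentclass[11pt,leqno]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,bm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\def\R{\mathbb R}\def\E{\mathbb E}\def\P{\mathbb P}\def\I{\mathbb I}\def\N{\mathsf N}
\def\ba{\bm a}\def\bb{\bm b}\def\bd{\bm d}\def\be{\bm e}\def\bg{\bm g}
\def\bs{\bm s}\def\bu{\bm u}\def\bx{\bm x}\def\by{\bm y}\def\bz{\bm z}
\def\bI{\bm I}\def\bM{\bm M}\def\bO{\bm O}\def\bP{\bm P}\def\bU{\bm U}
\def\bW{\bm W}\def\bX{\bm X}\def\bZ{\bm Z}
\def\bep{\bm\varepsilon}\def\bth{\bm\theta}\def\bet{\bm\eta}\def\bnu{\bm\nu}
\def\bSig{\bm\Sigma}\def\bXi{\bm\Xi}\def\bDel{\bm\Delta}\def\hbb{\widehat{\bb}}
\DeclareMathOperator{\dist}{dist}\DeclareMathOperator{\Tr}{Tr}

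\title{Inference on one coefficient is equivalent to prediction\\ in Gaussian linear models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In linear regression with Gaussian design, the debiased iterates of Bellec and Tan give confidence intervals whose squared length is proportional to the generalization error of the iterate. This paper shows that the same relation governs all inference procedures. The design covariance is known, the dimension is arbitrary, and the coefficient vector has no assumed structure. We prove that any locally valid interval for a single coefficient, with variance parameter $v$, can be converted into an estimator of the whole vector with generalization error at most $v+o_P(1)$. The conversion uses the interval as a black box, runs in polynomial time and needs $o(n)$ additional observations. Conversely, any algorithm with generalization error $v$, however irregular, gives such an interval for every coordinate. This determines the efficiency bound, with its constant, over an arbitrary bounded parameter set: the minimax generalization error takes the place of the noise variance. It also shows that a polynomial-time interval shorter than the one built on approximate message passing would give a polynomial-time estimator that beats approximate message passing.

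\medskip\noindent\emph{Keywords:} high-dimensional models, debiasing, generalization error, semiparametric efficiency, black-box reduction.
\end{abstract}

\section{Introduction}

We observe $(\bX,\by)$ from the regression model
\begin{equation}\label{eq:model}
\by=\bX\bb^*+\bep .
\end{equation}
The $n$ rows of $\bX$ are independent $\N(\bm0,\bSig)$ vectors in $\R^p$, and $\bep\sim\N(\bm0,\sigma^2\bI_n)$ is independent of $\bX$. The task of prediction is to find a vector $\bb$ with small generalization error
\begin{equation}\label{eq:r}
r(\bb)=\sigma^2+\|\bSig^{1/2}(\bb-\bb^*)\|^2 .
\end{equation}
The task of inference is to find a short $1-\alpha$ confidence interval for one entry $b_j^*$. With $q_\alpha$ the upper $\alpha$-quantile of $\N(0,1)$, we write the half-length of an interval as
\begin{equation}\label{eq:length}
q_{\alpha/2}\sqrt{v\,(\bSig^{-1})_{jj}/n}
\end{equation}
and call $v$ its variance parameter.

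For fixed $p$, least squares attains $v=\sigma^2$, and the classical efficiency bound says that this is optimal. The debiased Lasso attains the same value when $\bb^*$ is sparse enough (Zhang and Zhang, 2014; van de Geer et al., 2014; Bellec and Zhang, 2022). When $p\asymp n$, the vector $\bb^*$ usually cannot be estimated consistently. Debiasing a convex regularized estimator $\hbb$ still gives valid intervals, but now with $v\approx r(\hbb)>\sigma^2$ (Bellec and Zhang, 2023; Celentano, Montanari and Wei, 2023).

\subsection{Debiased iterates}

Bellec and Tan (2024) showed that this phenomenon has nothing to do with convexity or with the convergence of an optimizer. They consider iterates $\hbb^1,\dots,\hbb^T$, each a Lipschitz function of the earlier iterates and of the least-squares gradients at those iterates. Every $\hbb^t$ can then be debiased, and the resulting interval has $v\approx r(\hbb^t)$. In particular, the stopping time that predicts best also gives the shortest interval. Their result requires $T$ fixed and $p=O(n)$, and it holds outside a small unknown set of coordinates.

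\subsection{Is there another way to shorten an interval?}

These results describe particular constructions. They leave open whether some other procedure can have a variance parameter below every attainable generalization error. The classical bound $v\ge\sigma^2$ does not exclude this. It is even plausible, because an interval concerns one number while a predictor has $p$ of them, and scalar functionals are often much easier to estimate than the full parameter.

\subsection{Contributions}

We address two questions.
\begin{itemize}
\item[(Q1)] Does every algorithm with generalization error $v$ give, for every coordinate, an interval with variance parameter $v$?
\item[(Q2)] Does every interval with variance parameter $v$ give an estimator with generalization error $v$?
\end{itemize}
For known $\bSig$ the answer to both is yes, at the cost of $o(n)$ additional observations and a polynomial factor in running time.
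\begin{itemize}
\item[i)] Theorem~\ref{thm:forward} answers (Q1) with no smoothness or stability assumption, no restriction on $p$ and no exceptional coordinate. This is the easier direction.
\item[ii)] Theorem~\ref{thm:main}, the main result, answers (Q2). It holds separately at each $\bb^*$ and involves neither a prior nor a worst case. Theorem~\ref{thm:test} shows that even a single test of $b_j^*=0$ can be converted.
\item[iii)] Corollary~\ref{cor:minimax} identifies the shortest honest interval over an arbitrary bounded parameter set, including the constant.
\item[iv)] The proof of the main result has two parts. Proposition~\ref{prop:info} is an information inequality whose right-hand side is controlled by a subspace computed from the test itself. Proposition~\ref{prop:boost} raises any constant success probability on Gaussian data to $1-o(1)$ using only $o(n)$ more observations.
\end{itemize}

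\subsection{Related literature}

Han and Xu (2024) extend debiasing of gradient descent to general losses and non-Gaussian designs. They emphasize that, for the square loss, interval length and generalization error are aligned along the trajectory. Tan and Bellec (2026) estimate the generalization error of primal--dual iterates. Chen, Liu and Mukherjee (2024) give moment estimators that are asymptotically normal at each coordinate when $\bSig$ is known. Prediction error also determines the variance of cross-fitted regression adjustments, under a stability condition (Wager et al., 2016), and the power of conditional randomization tests (Katsevich and Ramdas, 2022; Wang and Janson, 2022). The links with prediction in these works go in the direction of (Q1). Our construction for (Q1) combines two known devices: cross-fitting (Schick, 1986; Chernozhukov et al., 2018) and resampling of a column from its conditional law (Cand\`es et al., 2018).

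Existing lower bounds mostly concern rates (Cai and Guo, 2017; Lu, 2026), or regimes where the bound is the classical one (Jankov\'a and van de Geer, 2018). Javanmard and Montanari (2014) bound the power of tests by that of an oracle who knows the support. The closest predecessor of Theorem~\ref{thm:main} that we know is Klaassen (1987). He shows, in a fixed model, that a locally asymptotically linear estimator yields a consistent estimator of its influence function. Here no asymptotic linearity is assumed, the nuisance need not be consistently estimable, and a constant factor in the sample size would change the answer. We know of no earlier converse in this regime.

Recovering a whole vector from an oracle for one linear functional is in the spirit of Goldreich and Levin (1989). Outer products of gradients were used to find relevant directions by Samarov (1993). We use them after Ornstein--Uhlenbeck smoothing, as Diakonikolas et al.\ (2024) do for learning with queries. The passage from intervals to tests is the argument of Ziv and Zakai (1969), and Proposition~\ref{prop:boost} relies on the noise stability theorem of Borell (1985).

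\subsection{Notation}

Write $[n]=\{1,\dots,n\}$ and $\|\bb\|_{\bSig}=\|\bSig^{1/2}\bb\|$. The law of $n$ observations with coefficient vector $\bb$ and noise level $\sigma$ is $\P^n_{\bb,\sigma}$, or simply $\P^n_{\bb}$. The orthogonal projection on a subspace $V$ is $\bP_V$. The standard normal distribution function is $\Phi$, and $\psi=\Phi'\circ\Phi^{-1}$ with $\psi(0)=\psi(1)=0$. The function $\psi$ is continuous, concave and at most one. Procedures are measurable and may be randomized. Tests take values in $[0,1]$. Running times refer to real arithmetic with Gaussian sampling, and an eigendecomposition counts as polynomial time.

\section{Main results}

\subsection{Probabilistic assumptions}

\begin{assumption}\label{as:design}
Model \eqref{eq:model} holds, and $\bSig$ is positive definite and known.
\end{assumption}

\begin{assumption}\label{as:bound}
For a known constant $\Lambda\ge1$, we have $\|\bb^*\|_{\bSig}\le\Lambda$ and $\Lambda^{-1}\le\sigma\le\Lambda$.
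\end{assumption}

Limits are taken along a sequence of problems indexed by $n$, with $\Lambda$ and $\alpha\in(0,1)$ fixed. Unless declared fixed, every other object may depend on $n$ in any way. Our constructions do not use $(\bb^*,\sigma)$, so the conclusions are uniform over the parameters that satisfy the hypotheses. Nothing is assumed about $p/n$ or the condition number of $\bSig$.

The target is a linear functional $\beta=\ba^\top\bb^*$, normalized by $\ba^\top\bSig^{-1}\ba=1$. Coordinate $j$ corresponds to $\ba=\be_j/\sqrt{(\bSig^{-1})_{jj}}$. Set
\begin{equation}\label{eq:setup}
\bd=\bSig^{-1}\ba,\qquad z_i=\bx_i^\top\bd,\qquad \tilde\bx_i=\bx_i-z_i\ba .
\end{equation}
Then $z_i\sim\N(0,1)$ is independent of $\tilde\bx_i$, and $y_i=\beta z_i+\tilde\bx_i^\top\bb^*+\varepsilon_i$. Replacing $\bb^*$ by $\bb^*+t\bd$ adds $t$ to $\beta$ and leaves $\tilde\bx_i^\top\bb^*$ unchanged. Throughout,
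\[
m=\lceil n^{2/3}\rceil,\qquad \mathcal G=n^{-1}\mathbb Z\cap[-\Lambda-1,\Lambda+1].
\]

\subsection{From iterates to confidence intervals}\label{sec:forward}

Let $\mathcal A$ be any algorithm that maps $n$ observations to vectors $\hbb^1,\dots,\hbb^T$. Put $K=\lceil n/m\rceil+1$ and take disjoint groups $S_0,\dots,S_{K+1}$ of $m$ observations each.
\begin{enumerate}
\item Compute $\bar\beta=\sum_{i\in S_0}z_iy_i/\sum_{i\in S_0}z_i^2$, and set $u_i=y_i-\bar\beta z_i$ for $i\notin S_0$.
\item For each $l\in[K]$, take the first $n$ indices of $\bigcup_{l'\in[K]\setminus\{l\}}S_{l'}$ and draw fresh $z_i'\sim\N(0,1)$. For every $c\in\mathcal G$, run $\mathcal A$ on the pairs $(\tilde\bx_i+z_i'\ba,\ u_i+cz_i')$. Among the resulting vectors and $\bm0$, let $\hbb^{(l)}$ minimize $\sum_{i\in S_{K+1}}(u_i-\tilde\bx_i^\top\bb)^2$.
\item With $\hat e_i=u_i-\tilde\bx_i^\top\hbb^{(l)}$ for $i\in S_l$, return
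\begin{equation}\label{eq:debiased}
\hat\beta=\bar\beta+\frac1{Km}\sum_{l=1}^K\sum_{i\in S_l}z_i\hat e_i,
\qquad
\hat v=\frac1{Km}\sum_{l=1}^K\sum_{i\in S_l}\hat e_i^2 .
\end{equation}
\end{enumerate}
This takes $n+O(n^{2/3})$ observations and $O(n^{4/3})$ runs of $\mathcal A$. It uses $\bSig$ only through $\bSig^{-1}\ba$. The algorithm never sees the true $z_i$, which is why no stability condition is needed.

\begin{theorem}[Proof in Appendix~\ref{app:forward}]\label{thm:forward}
Suppose that Assumptions~\ref{as:design} and~\ref{as:bound} hold and $\log T=o(n^{2/3})$. Then:
\begin{enumerate}
\item[(i)] $\sqrt n(\hat\beta-\beta)/\sqrt{\hat v}$ converges in distribution to $\N(0,1)$.
\item[(ii)] If $v$ is deterministic and $\min_{t\le T}r(\hbb^t)\le v+o_P(1)$ under $\P^n_{\bb^*}$, then $\hat v\le v+o_P(1)$.
\item[(iii)] The law of $(\hat\beta-\ba^\top\bb,\hat v)$ is the same for all coefficient vectors $\bb\in\bb^*+\R\bd$.
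\end{enumerate}
\end{theorem}

\subsection{From confidence intervals to estimators}

An interval required to cover only at $\bb^*$ could be the single point $\{\beta\}$. As in classical efficiency theory, we therefore ask for coverage in a neighborhood of size $n^{-1/2}$. One direction is enough.

\begin{definition}\label{def:v}
Let $v\ge0$ be deterministic. An estimator $\hat\beta$ based on $n$ observations has \emph{variance parameter $v$ at $\bb^*$} if, for every fixed $L$,
\begin{equation}\label{eq:local}
\liminf_{n\to\infty}\ \inf_{|t|\le L}\ \P^n_{\bb^*+t\bd/\sqrt n}
\Bigl(\bigl|\sqrt n(\hat\beta-\beta)-t\bigr|\le q_{\alpha/2}\sqrt v\Bigr)\ge1-\alpha .
\end{equation}
\end{definition}

Only one level $\alpha$ is involved, and $\hat\beta$ need not have a limit law. If an interval covers at these parameters and its half-length is at most $q_{\alpha/2}\sqrt{v/n}$ with probability tending to one, then its midpoint satisfies \eqref{eq:local}. So does the estimator \eqref{eq:debiased} under the hypothesis of Theorem~\ref{thm:forward}(ii).

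\begin{theorem}[Proof in Appendix~\ref{app:main}]\label{thm:main}
Suppose that Assumptions~\ref{as:design} and~\ref{as:bound} hold. Given any estimator $\hat\beta$ based on $n$ observations, the algorithm of Section~\ref{sec:reduction} computes a vector $\hbb\in\R^p$ from $n+O(n/\sqrt{\log n})$ observations. It calls $\hat\beta$ at most $O(n^6p^2\log n)$ times and otherwise runs in time polynomial in $(n,p)$. Whenever $\hat\beta$ has variance parameter $v$ at $\bb^*$,
\begin{equation}\label{eq:main}
r(\hbb)\le v+o_P(1).
\end{equation}
The algorithm does not know $\bb^*$, $\sigma$, $v$ or $\alpha$.
\end{theorem}

In the model $\N(h,v)$, the most powerful level-$\alpha$ test of $h=0$ has power $\Phi(h/\sqrt v-q_\alpha)$. Matching this power at a single alternative already suffices.

\begin{theorem}[Proof in Appendix~\ref{app:main}]\label{thm:test}
Suppose that Assumptions~\ref{as:design} and~\ref{as:bound} hold, and fix $h,v>0$. Let $\phi$ be a test with
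\[
\limsup_{n\to\infty}\E^n_{\bb^*}\phi\le\alpha,
\qquad
\liminf_{n\to\infty}\E^n_{\bb^*+h\bd/\sqrt n}\,\phi\ge\Phi(h/\sqrt v-q_\alpha).
\]
Then the algorithm of Section~\ref{sec:reduction}, run with $\phi$, satisfies \eqref{eq:main}.
\end{theorem}

Composing Theorems~\ref{thm:main} and~\ref{thm:forward} shows that debiased predictors form an asymptotically complete class, up to $o(n)$ observations. Start from a procedure for one coordinate that is valid only on some set of parameters, in the local sense \eqref{eq:local}. The composition gives intervals for every linear functional. They are valid at all parameters allowed by Assumption~\ref{as:bound}, and on the original set their variance parameter is no larger.

\subsection{An exact efficiency bound}

Let $\mathcal P$ be any nonempty set of pairs $(\bb^*,\sigma)$ satisfying Assumption~\ref{as:bound}. Its minimax generalization error with $N$ observations is
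\[
R_N=\inf_{\hbb}\ \sup_{(\bb^*,\sigma)\in\mathcal P}\E^N_{\bb^*,\sigma}\,r(\hbb).
\]
Let $\rho_n\in(0,\infty]$ satisfy $\sqrt n\rho_n\to\infty$. Let $V_n$ be the infimum of all $v$ for which some interval $\hat\beta\pm q_{\alpha/2}\sqrt{v/n}$ has coverage at least $1-\alpha$ under every $\P^n_{\bb^*+t\bd,\sigma}$ with $(\bb^*,\sigma)\in\mathcal P$ and $|t|<\rho_n$.

\begin{corollary}[Proof in Appendix~\ref{app:minimax}]\label{cor:minimax}
Under Assumption~\ref{as:design}, for every fixed $\epsilon\in(0,1)$,
\[
R_{\lceil(1+\epsilon)n\rceil}-o(1)\ \le\ V_n\ \le\ R_{\lfloor(1-\epsilon)n\rfloor}+o(1).
\]
\end{corollary}

If $R_{\lfloor\lambda n\rfloor}$ converges to a function $R(\lambda)$ that is continuous at $\lambda=1$, then $V_n\to R(1)$. The set $\mathcal P$ need not be convex or symmetric, and the limit does not depend on $\ba$.

\section{Concrete examples}

In the last three examples, $\bSig=\bI_p$, the noise level $\sigma$ is fixed and the target is $b_1^*$.

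\subsection{Early-stopped iterative algorithms}

For the iterates of Bellec and Tan (2024), $r(\hbb^t)$ concentrates around its mean by their Theorem~2.2. Theorem~\ref{thm:forward} then gives, for every prescribed coordinate, an interval asymptotically no longer than theirs at the best stopping time. It does so with a different and more expensive estimator, and says nothing about their estimator at the exceptional coordinates. It also applies to iterative hard thresholding, greedy selection and conjugate gradients, whose updates are not Lipschitz, for any polynomial number of iterations.

\subsection{Sparse vectors}

Let $\bb^*$ range over the $s$-sparse vectors of norm at most one. For $N\asymp n$, the standard minimax bounds give $R_N\to\sigma^2$ if and only if $s\log(ep/s)=o(n)$; see Raskutti, Wainwright and Yu (2011). Hence
\[
V_n\to\sigma^2\quad\Longleftrightarrow\quad s\log(ep/s)=o(n).
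\]
Bellec and Zhang (2022) prove efficiency of the adjusted debiased Lasso under this condition and $s=o(p)$. The condition, including its logarithm, is therefore necessary for every procedure. More generally, and up to an arbitrarily small relative change in $n$, the classical bound is attainable on a set exactly when $\bb^*$ can be estimated consistently on it.

\subsection{Dense vectors}

Let $\bb^*$ range over the sphere of fixed radius $\tau$, and let $p/n\to\gamma\in(0,\infty)$. Dicker (2016) proves that ridge regression is asymptotically minimax here. His formula says that $R_n$ converges to the positive root of
\[
v=\sigma^2+\frac{\gamma\tau^2v}{\tau^2+\gamma v}.
\]
The root is continuous in $\gamma$, so it is also the limit of $V_n$.

\subsection{Approximate message passing and polynomial time}

Let the entries of $\sqrt p\,\bb^*$ be independent copies of a bounded variable $B$, and let $p/n\to\gamma\in(0,\infty)$. Write $\mathrm{mmse}(s)$ for the Bayes risk of estimating $B$ in Gaussian noise of variance $s$. The generalization errors of Bayes approximate message passing (AMP) converge to the sequence
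\[
v_1=\sigma^2+\E B^2,\qquad v_{t+1}=\sigma^2+\mathrm{mmse}(\gamma v_t),
\]
which decreases to a limit $v_{\rm amp}$ (Bayati and Montanari, 2011). By Theorem~\ref{thm:forward}, the variance parameter $v_{\rm amp}$ is attained in polynomial time on a set of vectors $\bb^*$ whose probability tends to one.

Suppose that a polynomial-time interval had a fixed variance parameter $v<v_{\rm amp}$ on such a set. Theorem~\ref{thm:main} would give a polynomial-time estimator with generalization error at most $v+o_P(1)$, at the same limiting ratio $\gamma$. No first-order method with a fixed number of steps achieves this (Celentano, Montanari and Wu, 2020). Away from phase transitions, it is conjectured that no polynomial-time method does; see Celentano and Montanari (2022). Under that conjecture, debiased Bayes AMP gives the shortest interval computable in polynomial time.

\section{Computing an estimator from a confidence interval}\label{sec:reduction}

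By the change of variables in Appendix~\ref{app:prelim}, we may take $\bSig=\bI_p$ and $\ba=\bd=\be_1$. Write $\bX=[\bz,\bW]$ and $\bb^*=(\beta,\bth)$ with $\bth\in\R^{p-1}$.

\subsection{Extracting a subspace from a test}

For motivation, take a test that rejects when $\bz^\top(\by-\bW\widehat\bth)$ is large. Averaging $\bz\phi$ over artificial columns $\bz$ returns a multiple of the residual vector. Its $i$-th entry is most sensitive to the $i$-th row of $\bW$ in the direction $\widehat\bth$. The following routine looks for such directions in an arbitrary test.

The routine $\mathsf{Extract}(\phi,c,k)$ takes a test $\phi$, a number $c$, an integer $k$ and $n$ observations.
\begin{enumerate}
\item Set $\bu=\by-c\bz$ and discard $\bz$. Choose a block $S$ uniformly among $\lfloor n/k\rfloor$ fixed disjoint blocks of $k$ rows.
\item For $\bU\in\R^{k\times(p-1)}$ and $\bet\in\R^k$, define a random vector $\widehat G(\bU,\bet)\in\R^k$ as follows. Overwrite the rows $S$ of $(\bW,\bu)$ with $(\bU,\bet)$ to obtain $(\bW',\bu')$. Draw fresh $\bz^1,\dots,\bz^{n^2}\sim\N(\bm0,\bI_n)$ and form
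\[
n^{-3/2}\sum_{l=1}^{n^2}\bz^l_S\ \phi\bigl([\bz^l,\bW'],\ \bu'+c\bz^l\bigr).
\]
Project this vector onto the ball of radius $k$.
\item Draw independent standard Gaussian matrices $\bXi_0,\bXi_1,\bXi_2\in\R^{k\times(p-1)}$ and $\bet\sim\N(\bm0,8\Lambda^2\bI_k)$. Let $\widehat\bM$ be the average of $np^2$ independent draws of
\begin{equation}\label{eq:Mhat}
\widehat G\Bigl(\frac{\bXi_0+\bXi_1}{\sqrt2},\bet\Bigr)^{\!\top}
\widehat G\Bigl(\frac{\bXi_0+\bXi_2}{\sqrt2},\bet\Bigr)\
\frac{\bXi_1^\top\bXi_2+\bXi_2^\top\bXi_1}{2}.
\end{equation}
\item Return the span $V\subset\R^{p-1}$ of the eigenvectors of $\widehat\bM$ for its $\min(\lceil\log n\rceil,p-1)$ largest eigenvalues.
\end{enumerate}

\begin{proposition}[Proof in Appendix~\ref{app:info}]\label{prop:info}
Fix $k$, and let $v>0$. Let $\pi(t)$ be the expectation of $\phi$ when the coefficient vector is $(c+t/\sqrt n,\bth)$. Let $V$ be the output of $\mathsf{Extract}(\phi,c,k)$ when it is $(c,\bth)$. If $\|\bth\|\le\Lambda$ and $\Lambda^{-1}\le\sigma\le\Lambda$, then
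\begin{equation}\label{eq:info}
\pi'(0)\le\frac{\psi(\pi(0))}{\s\sqrt v}
+\Lambda\,\P\bigl(\sigma^2+\dist(\bth,V)^2\le v\bigr)^{1/2}
+3\Lambda k^{-1/4}+o(1),
\end{equation}
where the $o(1)$ term depends only on $(n,k,\Lambda)$.
\end{proposition}

The first term on the right is the largest slope that a power function with value $\pi(0)$ can have in the model $\N(t,v)$. A steeper power function forces $V$ to contain a good predictor, with probability bounded away from zero.

\subsection{Boosting by random rotations}

That probability may be small. Repeating the routine on disjoint samples would multiply $n$ by a constant, which changes the attainable error when $p\asymp n$. We use rotations instead.

Let $J=\lfloor\log_2n\rfloor$ and $n_j=n+j\lceil nJ^{-3/2}\rceil$. Place a data matrix $\bZ=[\bX,\by]$ with $n_J$ rows at the root of a binary tree of depth $J$. A node holding a matrix $\bZ'$ with $n_{j+1}$ rows gives each child the matrix $\bO\bZ'$. Here $\bO$ consists of the first $n_j$ rows of a Haar orthogonal matrix, drawn independently for each child. There are at most $n$ leaves, and each is distributed as $n$ observations from the model.

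\begin{proposition}[Proof in Appendix~\ref{app:boost}]\label{prop:boost}
Let the rows of $\bZ$ be independent draws from a centered nondegenerate Gaussian law of any dimension. Consider a randomized experiment on $n$ such rows whose success probability is bounded away from zero. If it is run on every leaf with independent internal randomness, then with probability tending to one at least one run succeeds.
\end{proposition}

\subsection{The estimator}

Take $n_J+m$ observations and build the tree on the first $n_J$. On each leaf, run $\mathsf{Extract}(\phi,c,k)$ for all $c\in\mathcal G$, all $k\le\log n$, and all tests $\phi=\I(\hat\beta>c')$ with $c'\in\mathcal G$. For Theorem~\ref{thm:test}, use the given test instead. Let $\mathcal V$ be the collection of the resulting subspaces $\R\times V$ of $\R^p$. From the last $m$ observations compute $\bar\bb=m^{-1}\sum_i\bx_iy_i$, and return
\begin{equation}\label{eq:bhat}
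\hbb=\bP_{\widehat E}\,\bar\bb,\qquad
\widehat E\in\operatorname*{arg\,max}_{E\in\mathcal V}\|\bP_E\bar\bb\| .
\end{equation}
There are $O(n^3\log n)$ runs, and each makes $2n^3p^2$ calls. This gives the count in Theorem~\ref{thm:main}.

\section{Discussion}

With a known Gaussian design, shortening a confidence interval for one coefficient and improving prediction are the same problem, with or without a polynomial limit on computation. The algorithm of Section~\ref{sec:reduction} is meant for transferring lower bounds from prediction to inference. It is not practical, and we have not quantified the $o_P(1)$ in \eqref{eq:main}. We also do not know how far the $o(n)$ additional observations can be reduced.

Theorem~\ref{thm:main} fails for general isotropic sub-Gaussian designs. Let each row of $\bW$ be $\bm0$ with probability $1/2$ and $\N(\bm0,2\bI_{p-1})$ otherwise. Least squares on the zero rows has variance parameter $2\sigma^2$. If $\bth$ ranges over the unit sphere and $p/n\to\infty$, the minimax generalization error tends to $1+\sigma^2$, which is larger when $\sigma<1$.

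Two extensions remain open. One is the converse when only $\bSig^{-1}\ba$ is known, since our algorithm uses all of $\bSig$ to simulate rows. The other is generalized linear models, where one can neither subtract the contribution of a column from the response nor rotate the rows.

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}

Bayati, M. and Montanari, A. (2011). The dynamics of message passing on dense graphs, with applications to compressed sensing. \emph{IEEE Trans. Inform. Theory} 57.

Bellec, P. C. and Tan, K. (2024). Uncertainty quantification for iterative algorithms in linear models with application to early stopping. arXiv:2404.17856.

Bellec, P. C. and Zhang, C.-H. (2022). De-biasing the lasso with degrees-of-freedom adjustment. \emph{Bernoulli} 28.

Bellec, P. C. and Zhang, C.-H. (2023). Debiasing convex regularized estimators and interval estimation in linear models. \emph{Ann. Statist.} 51.

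Borell, C. (1985). Geometric bounds on the Ornstein--Uhlenbeck velocity process. \emph{Z. Wahrsch. Verw. Gebiete} 70.

Cai, T. T. and Guo, Z. (2017). Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. \emph{Ann. Statist.} 45.

Cand\`es, E., Fan, Y., Janson, L. and Lv, J. (2018). Panning for gold: `model-X' knockoffs for high dimensional controlled variable selection. \emph{J. R. Stat. Soc. B} 80.

Celentano, M. and Montanari, A. (2022). Fundamental barriers to high-dimensional regression with convex penalties. \emph{Ann. Statist.} 50.

Celentano, M., Montanari, A. and Wei, Y. (2023). The Lasso with general Gaussian designs with applications to hypothesis testing. \emph{Ann. Statist.} 51.

Celentano, M., Montanari, A. and Wu, Y. (2020). The estimation error of general first order methods. \emph{COLT}.

Chen, X., Liu, L. and Mukherjee, R. (2024). Method-of-moments inference for GLMs and doubly robust functionals under proportional asymptotics. arXiv:2408.06103.

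Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W. and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. \emph{Econom. J.} 21.

Diakonikolas, I., Kane, D. M., Kontonis, V., Tzamos, C. and Zarifis, N. (2024). Agnostically learning multi-index models with queries. \emph{FOCS}.

Dicker, L. H. (2016). Ridge regression and asymptotic minimax estimation over spheres of growing dimension. \emph{Bernoulli} 22.

Goldreich, O. and Levin, L. A. (1989). A hard-core predicate for all one-way functions. \emph{STOC}.

Han, Q. and Xu, X. (2024). Gradient descent inference in empirical risk minimization. arXiv:2412.09498.

Jankov\'a, J. and van de Geer, S. (2018). Semiparametric efficiency bounds for high-dimensional models. \emph{Ann. Statist.} 46.

Javanmard, A. and Montanari, A. (2014). Hypothesis testing in high-dimensional regression under the Gaussian random design model: asymptotic theory. \emph{IEEE Trans. Inform. Theory} 60.

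Katsevich, E. and Ramdas, A. (2022). On the power of conditional independence testing under model-X. \emph{Electron. J. Stat.} 16.

Klaassen, C. A. J. (1987). Consistent estimation of the influence function of locally asymptotically linear estimators. \emph{Ann. Statist.} 15.

Lu, J. (2026). Optimal linear functional estimation for proportionally high-dimensional linear models. arXiv:2610.06875.

Mossel, E., O'Donnell, R. and Oleszkiewicz, K. (2010). Noise stability of functions with low influences: invariance and optimality. \emph{Ann. of Math.} 171.

Raskutti, G., Wainwright, M. J. and Yu, B. (2011). Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls. \emph{IEEE Trans. Inform. Theory} 57.

Samarov, A. M. (1993). Exploring regression structure using nonparametric functional estimation. \emph{J. Amer. Statist. Assoc.} 88.

Schick, A. (1986). On asymptotically efficient estimation in semiparametric models. \emph{Ann. Statist.} 14.

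Tan, K. and Bellec, P. C. (2026). Generalization error estimation for primal--dual algorithms in non-smooth regression. arXiv:2608.13870.

van de Geer, S., B\"uhlmann, P., Ritov, Y. and Dezeure, R. (2014). On asymptotically optimal confidence regions and tests for high-dimensional models. \emph{Ann. Statist.} 42.

Wager, S., Du, W., Taylor, J. and Tibshirani, R. J. (2016). High-dimensional regression adjustments in randomized experiments. \emph{Proc. Natl. Acad. Sci. USA} 113.

Wang, W. and Janson, L. (2022). A high-dimensional power analysis of the conditional randomization test and knockoffs. \emph{Biometrika} 109.

Zhang, C.-H. and Zhang, S. S. (2014). Confidence intervals for low dimensional parameters in high dimensional linear models. \emph{J. R. Stat. Soc. B} 76.

Ziv, J. and Zakai, M. (1969). Some lower bounds on signal parameter estimation. \emph{IEEE Trans. Inform. Theory} 15.

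\endgroup

\appendix

\section{Preliminaries}\label{app:prelim}

\paragraph{Change of variables.}
Choose an orthogonal matrix $\bm Q$ with $\bm Q\bSig^{-1/2}\ba=\be_1$. Replace $\bX$ by $\bX\bSig^{-1/2}\bm Q^\top$ and each coefficient vector $\bb$ by $\bm Q\bSig^{1/2}\bb$. This preserves $\by$, $\beta$ and $r$, and it reduces the problem to $\bSig=\bI_p$ and $\ba=\bd=\be_1$.

\paragraph{Total variation.}
For $s\ge\sigma\ge1/\Lambda$, the Gaussian relative entropy formula and Pinsker's inequality give
\begin{equation}\label{eq:tv}
\mathrm{TV}(\P^n_{\bb',s},\P^n_{\bb,\sigma})\le\Lambda^2\sqrt n\,\bigl(\|\bb'-\bb\|_{\bSig}+s^2-\sigma^2\bigr).
\end{equation}

\paragraph{Correlation of a test with a Gaussian.}
If $\xi\sim\N(0,1)$ and $\phi\in[0,1]$ is any random variable, then
\begin{equation}\label{eq:level1}
\E[\xi\phi]\le\psi(\E\phi).
\end{equation}
Indeed, take expectations in $(\xi-x)(\phi-\I(\xi>x))\le0$ with $x=\Phi^{-1}(1-\E\phi)$.

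\paragraph{Hermite expansions.}
Let $f=\sum_{\ell\ge0}f_\ell$ be the orthogonal decomposition by Hermite degree of a square-integrable function of a standard Gaussian vector. The Ornstein--Uhlenbeck operator acts by $\mathsf P_tf=\sum_\ell e^{-t\ell}f_\ell$. If $f$ is smooth with square-integrable gradient, then $\E\|\nabla f\|^2=\sum_\ell\ell\|f_\ell\|^2$.

Suppose that $f$ takes values in $[0,1]$, and let $x=\Phi^{-1}(\E f)$. The theorem of Borell (1985) states that $\langle f,\mathsf P_tf\rangle\le\P(\xi\le x,\xi'\le x)$, where $\xi,\xi'$ are standard normal with correlation $e^{-t}$. See Mossel, O'Donnell and Oleszkiewicz (2010) for this functional form. Hence, for $\E f\in[\delta,1-\delta]$ and $t\le1$,
\begin{equation}\label{eq:borell}
\E f-\langle f,\mathsf P_tf\rangle\ge\P(\xi\le x<\xi')\ge c_\delta\sqrt t,
\end{equation}
where $c_\delta>0$ depends only on $\delta$.

\section{Proof of Proposition~\ref{prop:info}}\label{app:info}

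Here $k$ is fixed, and $C$ denotes constants that depend only on $(k,\Lambda)$. The slope $\pi'(0)$ is a correlation between the test and the true noise. We show that on each block the noise can be replaced by the residuals of the best predictor in $V$.

\subsection{One block}

Let $\bU\in\R^{k\times(p-1)}$ be standard Gaussian. Under $P$, let $\bet=\bU\bth+\bep$ with $\bep\sim\N(\bm0,\sigma^2\bI_k)$ independent of $\bU$. Under $Q$, let $\bet\sim\N(\bm0,8\Lambda^2\bI_k)$ be independent of $\bU$. For a measurable function $G(\bU,\bet)\in\R^k$ with Euclidean norm at most $k$, define
\begin{equation}\label{eq:M}
\bar G(\bU,\bet)=\E_{\bXi}\,G\Bigl(\frac{\bU+\bXi}{\sqrt2},\bet\Bigr),
\qquad
\bM=\sum_{i=1}^k\E_Q\bigl[(\nabla\bar G_i)^\top\nabla\bar G_i\bigr].
\end{equation}
Here $\bXi$ is standard Gaussian, and $\nabla\bar G_i\in\R^{k\times(p-1)}$ is the gradient in $\bU$ of the $i$-th coordinate of $\bar G$.

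\begin{lemma}\label{lem:block}
We have $\Tr\bM\le k^2$. Let $V\subset\R^{p-1}$ be a subspace, and let $\lambda\ge0$ satisfy $\bnu^\top\bM\bnu\le\lambda$ for all unit vectors $\bnu\perp V$. Put
\[
\varrho=\sigma^2+\dist(\bth,V)^2,\qquad
\bDel=\frac{\bet-\bU\bth}{\sigma^2}-\frac{\bet-\bU\bP_V\bth}{\varrho}.
\]
Then $|\E_P[G^\top\bDel]|\le C(2^{L/2}\sqrt\lambda+L^{-1/2})$ for every integer $L\ge1$.
\end{lemma}

\begin{proof}
Write $\langle\cdot,\cdot\rangle_Q$ and $\|\cdot\|_Q$ for the inner product and norm of $L^2(Q)$, and expand in Hermite degree with respect to $\bU$. The map $G\mapsto\bar G$ multiplies degree $\ell$ by $2^{-\ell/2}$. Therefore $\Tr\bM\le\sup_\ell(\ell2^{-\ell})\|G\|_Q^2\le k^2$.

If $\bth\in V$, then $\bDel=\bm0$. Otherwise let $\bnu$ be the unit vector along $\bth-\bP_V\bth$. With $s^2=8\Lambda^2$, the likelihood ratio is
\[
\mathcal L=\frac{dP}{dQ}
=\Bigl(\frac s\sigma\Bigr)^k\exp\Bigl(-\frac{\|\bet-\bU\bth\|^2}{2\sigma^2}+\frac{\|\bet\|^2}{2s^2}\Bigr).
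\]
Set $H=\mathcal L\bDel$, so that $\E_P[G^\top\bDel]=\langle G,H\rangle_Q$. We need two properties of $H$.

The first is a Sobolev bound. Under $P$, the entries of $\bet$ are independent centered Gaussians with variance at most $s^2/4$. Hence $\E_P\mathcal L^2\le(s/\sigma)^{2k}\,\E_Pe^{\|\bet\|^2/s^2}\le C$. With $\bep=\bet-\bU\bth$, we have
\[
\nabla H_i=\mathcal L\,(\Delta_i\,\bep\bth^\top/\sigma^2+\nabla\Delta_i),\qquad\|\nabla\Delta_i\|_{\rm F}\le C .
\]
By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:sobolev}
\|H\|_Q^2+\sum_i\E_Q\|\nabla H_i\|_{\rm F}^2
\le C\,\E_P\bigl[\mathcal L\,(1+\|\bDel\|^2)(1+\|\bep\|^2)\bigr]\le C .
\end{equation}

The second is an orthogonality relation. Let $\mathcal H$ be generated by $\bet$ and $\bU(\bI-\bnu\bnu^\top)$, and let $\mathsf E=\E_Q[\,\cdot\mid\mathcal H]$, which integrates out $\bU\bnu$. Since $\bP_V\bth\perp\bnu$, the vector
\[
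\bm\zeta=\bet-\bU\bP_V\bth=\bep+\dist(\bth,V)\,\bU\bnu
\]
generates $\mathcal H$ together with $\bU(\bI-\bnu\bnu^\top)$. Under $P$, the latter matrix is independent of $(\bep,\bm\zeta)$. Gaussian regression gives $\E_P[\bep\mid\mathcal H]=\sigma^2\bm\zeta/\varrho$. Thus $\E_P[\bDel\mid\mathcal H]=\bm0$, which means that $\mathsf EH=\bm0$.

It follows that $\langle G,H\rangle_Q=\langle G-\mathsf EG,H\rangle_Q$. The operator $\mathsf E$ is an orthogonal projection that preserves Hermite degree. By \eqref{eq:sobolev}, the part of $H$ of degree above $L$ has norm at most $CL^{-1/2}$, so these degrees contribute at most $CL^{-1/2}$. The degrees up to $L$ contribute at most $2^{L/2}\|\bar G-\mathsf E\bar G\|_Q\|H\|_Q$. Finally, the Gaussian Poincar\'e inequality in the variable $\bU\bnu$ gives
\[
\|\bar G-\mathsf E\bar G\|_Q^2\le\sum_i\E_Q\|(\nabla\bar G_i)\bnu\|^2=\bnu^\top\bM\bnu\le\lambda .\qedhere
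\]
\end{proof}

\subsection{Summing over blocks}

\emph{Step 1: the slope.}
When the coefficient vector is $(c,\bth)$, we have $\bu=\bW\bth+\bep$, and $\bz$ is independent of $D=(\bW,\bu)$. Put $\bg=\sqrt n\,\E[\bz\phi\mid D]$ and $\pi_D=\E[\phi\mid D]$. Differentiating the likelihood, and applying \eqref{eq:level1} conditionally on $D$, we obtain
\begin{equation}\label{eq:score}
\pi'(0)=\frac{\E[\phi\,\bz^\top\bep]}{\sigma^2\sqrt n}=\frac{\E[\bg^\top\bep]}{n\sigma^2},
\qquad
\|\bg\|\le\sqrt n\,\psi(\pi_D)\le\sqrt n .
\end{equation}

For each block $S$, let $V_S$ be the output of the routine when it picks $S$. This subspace is measurable with respect to the $\sigma$-field $\mathcal F_S$ generated by the rows of $D$ outside $S$ and the internal randomness of that run. The rows in $S$ are independent of $\mathcal F_S$. Define
\[
\varrho_S=\sigma^2+\dist(\bth,V_S)^2,\qquad
\bs_S=\frac{\bu_S-\bW_S\bP_{V_S}\bth}{\varrho_S},\qquad
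\bDel_S=\frac{\bep_S}{\sigma^2}-\bs_S .
\]
Given $\mathcal F_S$, we have $\bs_S\sim\N(\bm0,\varrho_S^{-1}\bI_k)$ and $\bDel_S\sim\N(\bm0,(\sigma^{-2}-\varrho_S^{-1})\bI_k)$. Fewer than $k$ rows lie in no block, and we set $s_i=0$ there. By \eqref{eq:score},
\begin{equation}\label{eq:split}
\pi'(0)\le\frac1n\E[\bg^\top\bs]+\frac1n\sum_S\E[\bg_S^\top\bDel_S]+\Lambda\sqrt{k/n}.
\end{equation}

\emph{Step 2: the replacement error.}
Condition on the rows outside $S$. Let $G(\bU,\bet)$ be the mean of $\widehat G(\bU,\bet)$, and let $\bM$ be given by \eqref{eq:M}. Differentiating the Gaussian density gives $\nabla\bar G_i=\E_{\bXi}[G_i((\bU+\bXi)/\sqrt2,\bet)\,\bXi]$. So the matrix \eqref{eq:Mhat} has mean $\bM$. Its squared Frobenius norm has mean at most $k^5p^2$, and therefore $\E\|\widehat\bM-\bM\|_{\rm F}^2\le k^5/n$.

The matrix $\bM$ is positive semidefinite with trace at most $k^2$. By Weyl's inequality, every unit vector $\bnu\perp V_S$ satisfies
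\[
\bnu^\top\bM\bnu\le\lambda_S:=\frac{k^2}{\log n}+2\|\widehat\bM-\bM\|_{\rm op}.
\]
Apply Lemma~\ref{lem:block} conditionally on $\mathcal F_S$ and take expectations. Since $\E\lambda_S\to0$, letting $n\to\infty$ and then $L\to\infty$ gives
\begin{equation}\label{eq:small}
\E[G(\bW_S,\bu_S)^\top\bDel_S]=o(1),
\end{equation}
with a bound that depends only on $(n,k,\Lambda)$.

Let $\Pi$ be the projection onto the ball of radius $k$. At $(\bU,\bet)=(\bW_S,\bu_S)$, the sum in step 2 of the routine has conditional mean $\bg_S$ and mean squared error at most $k/n$. As $\Pi$ is 1-Lipschitz, $\|G(\bW_S,\bu_S)-\Pi\bg_S\|\le\sqrt{k/n}$. Also $\|\bg_S-\Pi\bg_S\|\le k^{-1/2}\|\bg_S\|^{3/2}$. By H\"older's inequality and $\E\|\bDel_S\|^4\le3k^2\Lambda^4$,
\[
\frac1n\sum_S\E\bigl[\|\bg_S-\Pi\bg_S\|\,\|\bDel_S\|\bigr]
\le k^{-1/2}\Bigl(\frac{\E\|\bg\|^2}{n}\Bigr)^{3/4}\Bigl(\frac1n\sum_S\E\|\bDel_S\|^4\Bigr)^{1/4}
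\le\Lambda(3/k)^{1/4}.
\]
Together with \eqref{eq:small}, this bounds the second term of \eqref{eq:split} by $\Lambda(3/k)^{1/4}+o(1)$.

\emph{Step 3: the main term.}
The variable $\chi_S=\varrho_S\|\bs_S\|^2$ has the $\chi^2_k$ law, and $1/\varrho_S\le\Lambda^2$. Hence
\[
\frac{\|\bs_S\|^2}{k}\le\frac1v+\Lambda^2\bigl(\I(\varrho_S\le v)+|\chi_S/k-1|\bigr).
\]
Let $Y$ be the average over blocks of the expression in parentheses. Then $\|\bs\|/\sqrt n\le v^{-1/2}+\Lambda\sqrt Y$. Since the routine picks its block uniformly, $\E Y\le\omega+\sqrt{2/k}$, where $\omega$ is the probability in \eqref{eq:info}. By \eqref{eq:score} and the concavity of $\psi$,
\[
\frac1n\E[\bg^\top\bs]
\le\frac{\E\psi(\pi_D)}{\sqrt v}+\Lambda\,\E\sqrt Y
\le\frac{\psi(\pi(0))}{\sqrt v}+\Lambda\sqrt\omega+\Lambda(2/k)^{1/4}.
\]
Inserting both bounds in \eqref{eq:split} and using $2^{1/4}+3^{1/4}<3$ proves \eqref{eq:info}.\qed

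\section{Proof of Proposition~\ref{prop:boost}}\label{app:boost}

We show that a fraction $t$ of additional rows raises the success probability by an amount of order $\sqrt t$. The first lemma says that a rotation-invariant tensor of high order cannot concentrate on the first $n$ indices.

\begin{lemma}\label{lem:tensor}
Let $N>n\ge1$, $t=1-n/N$ and $\ell\ge1$. Let $\mathcal T\in(\R^N)^{\otimes\ell}$ have unit norm and satisfy $\bO^{\otimes\ell}\mathcal T=\mathcal T$ for every orthogonal $\bO$. Then
\[
\sum_{\bm i\in[n]^\ell}\mathcal T_{\bm i}^2\le1-\frac{t\ell}{2+3t\ell}\le1-\frac{1-e^{-t\ell}}5 .
\]
\end{lemma}

\begin{proof}
Draw $\bm i\in[N]^\ell$ with probability $\mathcal T_{\bm i}^2$, and let $\kappa_j$ count the entries of $\bm i$ equal to $j$. The counts are exchangeable and sum to $\ell$. Thus $\E\kappa_1=\ell/N$ and $A:=\E\kappa_1\kappa_2\le\ell^2/N^2$.

For a matrix $\bm B$, let $\Gamma(\bm B)$ be the sum of the actions of $\bm B$ on the $\ell$ tensor factors. By invariance, $\|\Gamma(\bm B)\mathcal T\|$ is unchanged by orthogonal conjugation of $\bm B$. A rotation by $45$ degrees conjugates $\be_1\be_1^\top-\be_2\be_2^\top$ to $\be_1\be_2^\top+\be_2\be_1^\top$. Hence
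\[
\E(\kappa_1-\kappa_2)^2=\|\Gamma(\be_1\be_2^\top+\be_2\be_1^\top)\mathcal T\|^2\le4\|\Gamma(\be_1\be_2^\top)\mathcal T\|^2 .
\]
Entry $\bm i$ of $\Gamma(\be_1\be_2^\top)\mathcal T$ is the sum of $\mathcal T_{\bm i'}$ over the $\kappa_1(\bm i)$ tuples $\bm i'$ obtained by changing one $1$ into a $2$. By the Cauchy--Schwarz inequality,
\[
\|\Gamma(\be_1\be_2^\top)\mathcal T\|^2\le\E[(\kappa_1+1)\kappa_2]=A+\ell/N .
\]
Therefore $\E\kappa_1^2\le3A+2\ell/N$. Put $N'=N-n$ and $Y=\sum_{j>n}\kappa_j$. Then $\E Y=t\ell$ and
\[
\E Y^2\le N'(N'+2)A+2t\ell\le3(t\ell)^2+2t\ell .
\]
The first claimed inequality follows from $\P(Y>0)\ge(\E Y)^2/\E Y^2$. The second follows from $x/(2+3x)\ge\min(x,1)/5$.
\end{proof}

\begin{lemma}\label{lem:gain}
Let $\bZ\in\R^{N\times d}$ be standard Gaussian, and let $f:\R^{n\times d}\to[0,1]$ have Gaussian mean in $[\delta,1-\delta]$. Let $F(\bZ)=\E_{\bO}f(\bO\bZ)$, where $\bO$ consists of the first $n<N$ rows of a Haar orthogonal matrix. Then, with $t=1-n/N$,
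\[
\E[F(1-F)]\ge c_\delta\sqrt t/5 .
\]
\end{lemma}

\begin{proof}
Regard $f$ as a function of $\bZ$ through its first $n$ rows $\bZ_{[n]}$. Then $F$ is the orthogonal projection of $f$ on the functions invariant under left multiplication by orthogonal matrices. This projection preserves Hermite degree, so
\[
\|F_\ell\|^2=\langle F_\ell,f_\ell\rangle\le\bigl\|\E[F_\ell\mid\bZ_{[n]}]\bigr\|\,\|f_\ell\| .
\]
The component $F_\ell$ is represented, isometrically up to a factor depending on $\ell$, by a unique symmetric tensor in $(\R^N\otimes\R^d)^{\otimes\ell}$. By uniqueness, fixing the $\ell$ column indices gives a rotation-invariant tensor in $(\R^N)^{\otimes\ell}$. Conditioning on $\bZ_{[n]}$ keeps exactly the entries whose row indices all lie in $[n]$.

Let $\mu_\ell=1-(1-e^{-t\ell})/5$. Lemma~\ref{lem:tensor} gives $\|\E[F_\ell\mid\bZ_{[n]}]\|^2\le\mu_\ell\|F_\ell\|^2$, and hence $\|F_\ell\|^2\le\mu_\ell\|f_\ell\|^2$. Summing over $\ell$ and using $\|f\|^2\le\E f$,
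\[
\E[F(1-F)]\ge\E f-\tfrac45\|f\|^2-\tfrac15\langle f,\mathsf P_tf\rangle
\ge\tfrac15\bigl(\E f-\langle f,\mathsf P_tf\rangle\bigr).
\]
Now apply \eqref{eq:borell}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:boost}]
Whitening acts on the right and commutes with the rotations, so we may assume that $\bZ$ is standard Gaussian. For a node with $n_j$ rows, let $f^{(j)}$ be the conditional probability, given its matrix, that some leaf below it succeeds. Let $F^{(j)}$ be the average of $f^{(j)}$ in Lemma~\ref{lem:gain}, with $(n_j,n_{j+1})$ in place of $(n,N)$. The two children are conditionally independent, so $f^{(j+1)}=1-(1-F^{(j)})^2$ and
\[
\E f^{(j+1)}=\E f^{(j)}+\E[F^{(j)}(1-F^{(j)})].
\]
Fix any $\delta>0$ such that $\E f^{(0)}\ge\delta$ for large $n$. For large $n$ we have $n_J\le2n$, and so $1-n_j/n_{j+1}\ge J^{-3/2}/2$. If $\E f^{(J)}\le1-\delta$, Lemma~\ref{lem:gain} applies at all $J$ levels. It gives $1\ge c_\delta J^{1/4}/(5\sqrt2)$, which is false for large $n$. Since $\delta$ can be taken arbitrarily small, $\E f^{(J)}\to1$.
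\end{proof}

\section{Proof of Theorems~\ref{thm:main} and~\ref{thm:test}}\label{app:main}

Write $\P_t$ and $\E_t$ for the law of $n$ observations with coefficient vector $\bb^*+t\be_1/\sqrt n$ and its expectation.

\begin{lemma}\label{lem:select}
The estimator \eqref{eq:bhat} satisfies $r(\hbb)\le\sigma^2+\min_{E\in\mathcal V}\dist(\bb^*,E)^2+o_P(1)$.
\end{lemma}

\begin{proof}
The collection $\mathcal V$ is independent of $\bar\bb$. It has polynomially many members in $n$, each of dimension $O(\log n)$. For a unit vector $\bnu$, the variable $\bnu^\top\bx_iy_i$ has mean $\bnu^\top\bb^*$ and bounded sub-exponential norm. Bernstein's inequality and a union bound over $1/2$-nets of the unit spheres of the subspaces give
\[
\max_{E\in\mathcal V}\|\bP_E(\bar\bb-\bb^*)\|=O_P\bigl(\sqrt{\log n/m}\bigr).
\]
Hence $\|\bP_{\widehat E}\bb^*\|\ge\max_E\|\bP_E\bb^*\|-o_P(1)$. The claim follows from
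\[
\|\hbb-\bb^*\|^2=\|\bb^*\|^2-\|\bP_{\widehat E}\bb^*\|^2+\|\bP_{\widehat E}(\bar\bb-\bb^*)\|^2 .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:two}
Let $t_0$, $h>0$, $\tau_0$, $\tau_1$ and $v'>0$ be bounded sequences with $\tau_1-\tau_0\ge h/\sqrt{v'}$. Suppose that, for all large $n$, one of the tests used by the algorithm satisfies
\[
\E_{t_0}\phi\le\Phi(\tau_0),\qquad\E_{t_0+h}\phi\ge\Phi(\tau_1).
\]
Then $r(\hbb)\le v'+o_P(1)$.
\end{lemma}

\begin{proof}
Fix $\epsilon>0$ and let $\pi(t)=\E_t\phi$. Differentiating the likelihood shows that $\pi$ is smooth, with $|\pi'|\le\Lambda$ and $|\pi''|\le2\Lambda^2$. There is a subinterval of $[t_0,t_0+h]$ on which $\Phi^{-1}\circ\pi$ goes from $\tau_0$ to $\tau_1$ and stays between these values. By the mean value theorem, it contains a point $t$ with $\pi'(t)\ge\psi(\pi(t))/\sqrt{v'}$.

At this point $\psi(\pi(t))$ is bounded away from zero, because $\tau_0$ and $\tau_1$ are bounded. As $v'$ is bounded too, there is a constant $\delta>0$ such that
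\[
\pi'(t)\ge\psi(\pi(t))/\sqrt{v'+\epsilon}+4\delta .
\]
Move $t$ by at most $n^{-1/2}$ so that $c=\beta+t/\sqrt n\in\mathcal G$. For large $n$ the inequality still holds with $3\delta$ in place of $4\delta$. Fix $k$ with $3\Lambda k^{-1/4}\le\delta$. By Proposition~\ref{prop:info}, for large $n$ the output of $\mathsf{Extract}(\phi,c,k)$ satisfies
\[
\P_t\bigl(\sigma^2+\dist(\bth,V)^2\le v'+\epsilon\bigr)\ge(\delta/\Lambda)^2 .
\]

The routine sees the data only through $(\bW,\by-c\bz)$. Under $\P_0$ this pair follows the same regression model as under $\P_t$, except that the noise variance is $\sigma^2+t^2/n$. By \eqref{eq:tv}, the last probability changes by $O(n^{-1/2})$ when $\P_t$ is replaced by $\P_0$. Proposition~\ref{prop:boost} now shows that, with probability tending to one, $\mathcal V$ contains a subspace $E$ with $\sigma^2+\dist(\bb^*,E)^2\le v'+\epsilon$. Apply Lemma~\ref{lem:select} and let $\epsilon\to0$.
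\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:test}]
For any fixed $v'>v$, choose constants $\tau_0>-q_\alpha$ and $\tau_1<h/\sqrt v-q_\alpha$ with $\tau_1-\tau_0\ge h/\sqrt{v'}$. Lemma~\ref{lem:two} applies with $t_0=0$. Let $v'$ decrease to $v$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemma~\ref{lem:select} always gives $r(\hbb)\le2\Lambda^2+o_P(1)$, so we may assume that $v\le2\Lambda^2$. Fix $\epsilon>0$. Choose $\alpha'\in(\alpha,1)$ with $q_{\alpha/2}^2\le(1+\epsilon/(4\Lambda^2))\,q_{\alpha'/2}^2$, and an integer $L$ with $\alpha+4/L\le\alpha'$. Put
\[
x=q_{\alpha/2}\sqrt v,\qquad h=2x+2n^{-1/2},\qquad t_l=lh,\qquad\hat t=\sqrt n(\hat\beta-\beta).
\]
For large $n$ we have $h\le2q_{\alpha'/2}\sqrt{v+\epsilon}$.

Let $\alpha_l^+=\P_{t_l}(\hat t>t_l+x)$ and $\alpha_l^-=\P_{t_l}(\hat t<t_l-x)$. By \eqref{eq:local}, $\alpha_l^++\alpha_l^-\le\alpha+o(1)$ for $0\le l\le L$. Hence
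\[
\sum_{l=0}^{L-1}(\alpha_l^++\alpha_{l+1}^-)\le(L+1)\alpha+o(1),
\]
and for large $n$ some $l<L$ has $\alpha_l^++\alpha_{l+1}^-\le\alpha+2/L$.

There is a point $c'\in\mathcal G$ with $t_l+x<\sqrt n(c'-\beta)<t_{l+1}-x$. The test $\I(\hat\beta>c')$ of $\P_{t_l}$ against $\P_{t_{l+1}}$ has error probabilities at most $\alpha_l^+$ and $\alpha_{l+1}^-$. Increase these two numbers to $\alpha_0,\alpha_1\ge1/L$ with $\alpha_0+\alpha_1=\alpha'$. Then $\tau_0=\Phi^{-1}(\alpha_0)$ and $\tau_1=\Phi^{-1}(1-\alpha_1)$ are bounded.

The interval $[\tau_0,\tau_1]$ has Gaussian mass $1-\alpha'$, and the shortest interval with this mass is the centered one. Therefore
\[
\tau_1-\tau_0\ge2q_{\alpha'/2}\ge h/\sqrt{v+\epsilon}.
\]
Lemma~\ref{lem:two}, applied at the starting point $t_l$, gives $r(\hbb)\le v+\epsilon+o_P(1)$. Let $\epsilon\to0$.
\end{proof}

\section{Proof of Theorem~\ref{thm:forward}}\label{app:forward}

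Adding $tz_i$ to every $y_i$ adds $t$ to $\bar\beta$ and leaves every $u_i$ unchanged. This proves (iii).

\emph{Proof of (i).}
Let $\delta=\beta-\bar\beta=O_P(m^{-1/2})$, $s^2=\sigma^2+\delta^2$ and $\varepsilon_i'=\varepsilon_i+\delta z_i$. Condition on the group $S_0$. For $i\notin S_0$ we have $\varepsilon_i'\sim\N(0,s^2)$ and
\[
u_i=\tilde\bx_i^\top\bb^*+\varepsilon_i',\qquad z_i=\frac\delta{s^2}\varepsilon_i'+\frac\sigma s\xi_i .
\]
The $\xi_i$ are independent standard normals, independent of all $(\tilde\bx_i,\varepsilon_i')$ and of the internal randomness. In particular, they are independent of the residuals $\hat e_i$. With vectors indexed by $S_1\cup\dots\cup S_K$,
\begin{equation}\label{eq:pivot}
\frac{\sqrt{Km}\,(\hat\beta-\beta)}{\sqrt{\hat v}}
=\frac\sigma s\,\frac{\bm\xi^\top\hat\be}{\|\hat\be\|}
+\frac\delta{s^2}\,\frac{\bep'^\top\hat\be-Kms^2}{\|\hat\be\|}.
\end{equation}
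The variable $\bm\xi^\top\hat\be/\|\hat\be\|$ is exactly $\N(0,1)$, and $\sigma/s\to1$ in probability.

Write $\hat\be=\bep'+\bm f$. The restriction $\bm f_{S_l}$ is independent of $\bep'_{S_l}$, so $\bep_{S_l}'^\top\bm f_{S_l}=s\|\bm f_{S_l}\|\zeta_l$ with $\E\zeta_l^2\le1$. By the Cauchy--Schwarz inequality,
\[
|\bep'^\top\bm f|\le s\|\bm f\|\Bigl(\sum_l\zeta_l^2\Bigr)^{1/2}=O_P(\sqrt K)\,\|\bm f\| .
\]
Also $\|\bep'\|^2=Kms^2+O_P(\sqrt{Km})$. These two bounds give $\|\hat\be\|^2=(1+o_P(1))(Kms^2+\|\bm f\|^2)$. The last term of \eqref{eq:pivot} is therefore $O_P(\sqrt{K/m})=O_P(n^{-1/6})$. Since $Km/n\to1$, part (i) follows.

\emph{Proof of (ii).}
Let $\tilde r(\bb)=s^2+\|\bb-\bb^*\|_{\bSig}^2-(\ba^\top(\bb-\bb^*))^2$, so that $\tilde r(\bb)\le\delta^2+r(\bb)$. Given $S_0$, if $\bb$ is independent of a group $S$, then $\sum_{i\in S}(u_i-\tilde\bx_i^\top\bb)^2/\tilde r(\bb)$ has the $\chi^2_m$ law. This applies to every candidate vector on $S_{K+1}$ and to each $\hbb^{(l)}$ on $S_l$. There are $e^{o(m)}$ such pairs, so a union bound shows that all these variables equal $m(1+o_P(1))$ simultaneously.

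Let $c^*\in\mathcal G$ be closest to $\beta$. Let $\varrho_l$ be the smallest generalization error among $\bm0$ and the $T$ outputs of run $(l,c^*)$. Then $\varrho_l\le2\Lambda^2$ and
\[
\hat v\le(1+o_P(1))\Bigl(\delta^2+\frac1K\sum_{l=1}^K\varrho_l\Bigr).
\]
Given $S_0$, the input of run $(l,c^*)$ has law $\P^n_{\bb^*+(c^*-\beta)\bd,\,s}$. By \eqref{eq:tv}, its distance from $\P^n_{\bb^*,\sigma}$ is at most $\Lambda^2\sqrt n(1/n+\delta^2)=o_P(1)$. Thus $\varrho_1\le v+o_P(1)$, and boundedness gives $\E(\varrho_1-v)_+\to0$. The $\varrho_l$ are identically distributed, so their average is at most $v+o_P(1)$.\qed

\section{Proof of Corollary~\ref{cor:minimax}}\label{app:minimax}

\emph{Upper bound.}
Let $R=R_{\lfloor(1-\epsilon)n\rfloor}$, which is at most $2\Lambda^2$, and fix $\delta>0$. Take an estimator based on $\lfloor(1-\epsilon)n\rfloor$ observations with $\E r\le R+\delta$ on $\mathcal P$. By Markov's inequality, it has $r\le R+2\delta$ with probability at least $\delta/(R+2\delta)$.

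Regard it as an estimator based on $n'=\lfloor n-n(\log n)^{-1/4}\rfloor$ observations, and run it on the leaves of the rotation tree for $n'$. By Proposition~\ref{prop:boost}, the resulting list of at most $n$ vectors contains one with $r\le R+2\delta$, with probability tending to one. Apply Theorem~\ref{thm:forward} to the algorithm that outputs this list. For large $n$ the whole procedure uses between $n'$ and $n$ observations.

By parts (i)--(iii), the interval $\hat\beta\pm q_{\alpha/2}\sqrt{(R+3\delta)/n}$ has coverage whose lower limit is strictly above $1-\alpha$. This holds along every sequence of parameters in $\mathcal P$ and on the whole line through each of them. Hence $V_n\le R+3\delta$ for large $n$.

\emph{Lower bound.}
Take $\hat\beta$ whose interval is valid with $v=V_n+1/n$. Since $\sqrt n\rho_n\to\infty$, it satisfies \eqref{eq:local} along every sequence of parameters in $\mathcal P$. Theorem~\ref{thm:main} gives one estimator $\hbb$, based on at most $(1+\epsilon)n$ observations for large $n$, with $r(\hbb)\le V_n+o_P(1)$ along every such sequence.

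Project $\hbb$ onto the ball $\{\|\bb\|_{\bSig}\le\Lambda\}$ in the norm $\|\cdot\|_{\bSig}$. This does not increase $r$ and makes it bounded. The expected generalization error of the projection is therefore at most $V_n+o(1)$, uniformly on $\mathcal P$.\qed

\end{document}
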